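# Quickest Detection of a Significant Event Among Many Small Events in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Any number of events appear at unknown times in a network of $L$ nodes and spread along its edges. Observations are independent, and each affected node switches from one known distribution to another. An alarm is due once the affected nodes include a connected set of size $\eta$. Zou, Veeravalli, Li and Towsley solved this problem to first order for one event and asked for an efficient algorithm for several. We give an algorithm whose cost per time step is linear in the size of the graph. When the worst-case average run length must be at least $\gamma$, its delay is at most $1+\epsilon$ times the optimum plus $O_\epsilon(\log L)$, uniformly over graphs, $\eta$, $\gamma$ and propagation dynamics. This holds although the leading constant of the optimal delay is NP-hard to compute. We also find the first-order optimal delay when early false alarms must have probability at most $\alpha$, both in fixed networks and for connected events of bounded size in grids with $\log L=o(\gamma)$. Finally, for finite alphabets and $\alpha=\gamma^{-\rho}$, $0<\rho\le1$, we establish computational limits. If vertex cover is hard to approximate below factor two, then for $\eta\in\{2,3\}$ polynomial-time detection costs a worst-case factor of exactly $2$ in delay. The factor is exactly $\max\{1,2\rho\}$ for events that stop spreading once they are significant.

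## 1 Introduction

In quickest change detection (QCD), an observer watches data whose distribution changes at an unknown time, and must announce the change with little delay and few false alarms (see [2, 3] for surveys). In a network, the change is often an event, such as an infection or a piece of malicious code, that spreads from node to node. Zou, Veeravalli, Li and Towsley [1] proposed to raise an alarm only when the event is significant, meaning that it has reached $\eta$ nodes. Their S-CuSum and N-CuSum algorithms take linear time per step and, in a fixed network, are first-order optimal for all propagation dynamics.

These results assume a single event. Yet small events are ignored precisely because they are common, and a large network may contain many at once. Neither algorithm then keeps its guarantee. S-CuSum adds up unrelated events, and N-CuSum can join two of them through an unaffected node whose statistic is briefly large. Finding an efficient algorithm for several events is posed as an open problem in [1, Section 7].

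The obstacle is combinatorial. The generalized likelihood ratio asks for the least evidence that must be dismissed to break the apparently affected set into pieces of fewer than $\eta$ nodes. Already for $\eta=2$ this is weighted vertex cover. We show that this computation can be avoided under the false alarm criterion of [1], and that it is unavoidable under a stronger criterion.

### 1.1 Related Works

The closest work is [1]. Sums of local CuSum statistics [4] were introduced by Mei [5], and thresholded sums are studied in [6]. Second-order optimality for simultaneous changes is proved in [7], and a growing number of streams is treated in [8]. Later work covers growing anomalies [9] and the inference of cascades [10]. None of these models has a null hypothesis containing many separate events.

Changes that should be ignored appear in QCD with a nuisance change [11] or a confusing change [12], where there is one such change. In sequential change diagnosis, it is standard to require a detection statistic and an isolation statistic to cross separate thresholds [13, 14]. We borrow that structure. Here, however, there are exponentially many competing hypotheses, up to $L$ harmless changes may precede the significant one, and the natural isolation statistic is intractable. That the average run length does not control early false alarms is well known [15, 16].

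Our lower bounds combine Lai's change of measure [15] with the second moment method of offline cluster detection [17]. Thresholded clusters are used in [18] and in N-CuSum. Computational aspects of QCD are surveyed in [19]. Gaps between statistical and computational limits usually rest on average-case assumptions such as planted clique [20]. Ours follow from worst-case hardness of approximation, for the vertex separator problem studied in [21].

### 1.2 Contributions

We require a worst-case average run length of at least $\gamma$, and we limit the probability of early false alarms by a second parameter $\alpha$. The criterion of [1] is the case $\alpha=1$. Delay is measured in the sense of Pollak, as in [1].

First, we solve the open problem. For $\alpha=1$, our Gated CuSum (G-CuSum) algorithm needs only CuSum recursions and breadth-first search. On every graph and for all dynamics, its delay is within a factor $1+\epsilon$ of the optimum, up to an additive $O_\epsilon(\log L)$. For general $\alpha$ we determine the optimal delay to the same accuracy (Theorem 4).

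Second, we find the exact first-order effect of network size. For connected events of bounded size on a grid of fixed dimension with $\log L=o(\gamma)$, the optimal delay is obtained by replacing $(\gamma,\alpha)$ with $(\gamma L,\alpha/L)$. It is attained within any factor $1+\epsilon$ in linear time (Theorem 5).

Third, for finite alphabets and $\alpha=\gamma^{-\rho}$ with $\rho>0$, we show that an efficient detector with small delay yields an approximation algorithm for an NP-hard problem (Theorem 6). Under the hardness of vertex cover, this gives the exact loss of polynomial-time detection for $\eta\in\{2,3\}$. Under the hardness of densest subgraph, the loss is unbounded when $\eta$ is part of the input (Theorem 7).

### 1.3 Paper Organization

Section 2 states the problem. Section 3 defines G-CuSum and bounds its false alarms. Section 4 treats the delay on arbitrary networks, Section 5 treats large networks, and Section 6 gives the computational limits. Section 7 discusses what remains open. The longer proofs are in the appendices.

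## 2 Problem Formulation

Let $G=(V,E)$ be a connected undirected graph with $L\ge2$ nodes and maximum degree $\Delta$, and let $\eta\ge2$. Node $i$ has an unknown deterministic change-point $\nu_i\in\{1,2,\ldots,\infty\}$. The observations $X_i[k]$ are independent, with density $f_0$ if $k<\nu_i$ and $f_1$ if $k\ge\nu_i$. The densities are known and satisfy

$$0<I:=\int f_1\log\frac{f_1}{f_0}<\infty. \tag{1}$$

The number of events is unrestricted, so every vector $\boldsymbol\nu=(\nu_i)$ can occur.

A set of nodes is *significant* if it contains $\eta$ nodes that induce a connected subgraph, and *harmless* otherwise. In particular, events that touch count as one. Let $T=T(\boldsymbol\nu)$ be the first time $k$ at which $A[k]=\{i:\nu_i\le k\}$ is significant. We call $\boldsymbol\nu$ *null* if $T=\infty$.

For $\gamma\ge4$ and $1/\gamma\le\alpha\le1$, let $\mathcal C(\gamma,\alpha)$ be the class of possibly randomized stopping times $\tau\ge1$ such that

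$$\mathrm{WARL}(\tau):=\inf_{\boldsymbol\nu\text{ null}}\mathbb E_{\boldsymbol\nu}[\tau]\ge\gamma, \tag{2}$$

$$\sup_{\boldsymbol\nu\text{ null}}\mathbb P_{\boldsymbol\nu}(\tau\le n)\le\max\{\alpha,n/\gamma\}\quad\text{for all }n. \tag{3}$$

For $\alpha=1$, only the constraint (2) on the worst-case average run length (WARL) remains, as in [1]. For $\alpha=1/\gamma$, (3) imposes the bound $n/\gamma$ that a geometric run length would satisfy. S-CuSum has this stronger property when there is one event [1, proof of Theorem 1].

We describe the dynamics from time $T$ onward by a *pattern* $\pi=(H,d)$. Here $H$ is a graph isomorphic to an induced subgraph of $G$, and $d_i\ge0$, $i\in H$, are integers such that $\{i:d_i=0\}$ is significant. We say that $\boldsymbol\nu$ *exhibits* $\pi$ if $T<\infty$ and $(\nu_i-T)^+=d_i$ on some induced copy of $H$. A pattern is *connected* if $\{i:d_i\le t\}$ is connected for all $t\ge0$, and *static* if $d\equiv0$.

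Following [1] and Pollak [22], the worst-case average detection delay (WADD) and its optimal value are

$$J_\pi(\tau)=\sup_{\boldsymbol\nu\text{ exhibits }\pi}\mathbb E_{\boldsymbol\nu}[\tau-T\mid\tau\ge T],\qquad J^*_\pi=\inf_{\tau\in\mathcal C(\gamma,\alpha)}J_\pi(\tau). \tag{4}$$

The supremum is over those $\boldsymbol\nu$ with $\mathbb P_{\boldsymbol\nu}(\tau\ge T)>0$. It covers the location of the copy, the history before $T$, and all events outside the copy. The rules that define $J^*_\pi$ may depend on $\pi$, whereas our algorithm does not.

**Notation**

Let $Z_i[k_1,k_2]=\sum_{k=k_1}^{k_2}\log\frac{f_1(X_i[k])}{f_0(X_i[k])}$, with empty sums equal to zero. We write $|H|$ for the number of nodes of $H$, and $y(U)=\sum_{i\in U}y_i$. A *cut* of a node set $K$ is a subset $C\subseteq K$ such that $K\setminus C$ is harmless. For weights $y\ge0$, let

$$\kappa_K(y)=\min\{y(C):C\text{ is a cut of }K\}.$$

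Let $\kappa(H)$ be the smallest size of a cut of $H$. For $\eta=2$ it is the vertex cover number.

## 3 The G-CuSum Algorithm

### 3.1 Definition

Put

$$b=\log(\gamma L),\qquad a=\log(L/\alpha),\qquad \beta=\int\sqrt{f_0f_1}<1.$$

Then $b>2$ and $0<a\le b$. Fix an integer $m\le c_0b$ such that

$$m\ge4b/I+2,\qquad 48\,m\beta^m\le e^{-b}. \tag{5}$$

This is possible with $c_0$ depending only on $f_0,f_1$.

Block $j$ consists of the times $(j-1)m+1,\ldots,jm$. Let $Q_j$ be the set of nodes whose log-likelihood ratio over block $j$ is positive, with $Q_j=\emptyset$ for $j\le0$. By Markov's inequality applied to $e^{\pm Z_i/2}$, a node unaffected throughout block $j$ belongs to $Q_j$ with probability at most $\beta^m$. A node affected throughout the block is missing from $Q_j$ with probability at most $\beta^m$.

For $k$ in block $j$, define the restarted and thresholded CuSum statistics

$$W_i[k]=\max_{(j-2)^+m<s\le k+1}Z_i[s,k],\qquad Y_i=Y_i[k]=(W_i[k]-\theta)^+, \tag{6}$$

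where $\theta=\log(100\,\Gamma^2bm)$. A node is *active* if $Y_i>0$. The algorithm has two versions, which differ in $\Gamma$ and in how they group active nodes into *clusters*.

- In the **pooled** version, $\Gamma=L$ and all active nodes form one cluster.
- In the **local** version, $\Gamma=\eta\Delta^2$ and the clusters are the connected components of the active set.

A *cut estimator with ratio* $r\in[1,\infty]$ is a deterministic map $\Phi$ with

$$\kappa_K(y)/r\le\Phi_K(y)\le\kappa_K(y)\quad\text{for all }K\subseteq V,\ y\ge0. \tag{7}$$

The exact estimator $\Phi=\kappa$ has $r=1$. The *trivial* estimator $\Phi\equiv0$ has $r=\infty$.

**Algorithm 1 (G-CuSum).** The stopping time $\tau_G$ is the first time $k$, in block $j$ say, at which one of the following holds.

1. *Main rule.* Some cluster $K$ passes both of these tests.
   - Novelty test: $Y(K\setminus Q_{j-2})>b$.
   - Size test: $\{i\in K:Y_i>a\}$ is significant, or $\Phi_K(Y)>a$.
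2. *Backup rule.* $k=jm$ and $Q_j$ is significant.

For $\alpha=1$, the size test uses the threshold $a=\log L$ however large $\gamma$ is, and alone it would raise far too many false alarms. The novelty test effectively disables it except during the $3m$ steps after a node becomes affected. This happens only once per node.

### 3.2 Computational Cost

The statistics (6) require two staggered CuSum recursions per node, and the sets $Q_j$ require one running sum per node. Breadth-first search finds the clusters and tests significance. With the trivial estimator, either version therefore uses $O(L+|E|)$ arithmetic operations per step and stores $O(L)$ numbers besides the graph. These bounds do not depend on $\eta$, $\gamma$ or $\alpha$.

### 3.3 Lower Bound on the WARL

**Lemma 1.** *Let $\boldsymbol\nu$ be null. Fix $k$ and $v\in V$, put $A=A[k]$, and let $K_v$ be the cluster containing $v$ at time $k$ (empty if $v$ is inactive). For $0\le x\le b$,*

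$$\mathbb P_{\boldsymbol\nu}\big(Y(K_v\setminus A)>x\big)\le\frac{e^{-x}}{36m}.$$

*Proof.* We use an auxiliary graph $G_A$ on $V$. In the pooled version it is complete. In the local version, two nodes are adjacent in $G_A$ if they are joined by a path of $G$ whose interior nodes, if any, lie in $A$. The components of $A$ have at most $\eta-1$ nodes, so degrees in this graph are at most $\Delta+(\eta-1)\Delta^2$. In both versions, $G_A$ has maximum degree at most $\Gamma$.

On the event in question, $U=K_v\setminus A$ is nonempty and $U\cup\{v\}$ is connected in $G_A$. A connected set of $n$ nodes containing $v$ is traced by a walk of length $2(n-1)$ from $v$ around a spanning tree. Hence there are at most $\Gamma^{2s}$ possible sets $U$ of size $s$.

For $i\notin A$, the maximal inequality for the time-reversed likelihood ratio martingale gives $\mathbb P_{\boldsymbol\nu}(W_i[k]\ge w)\le e^{-w}$. With $\lambda=1-1/b$, comparison with an exponential variable yields

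$$\mathbb E_{\boldsymbol\nu}\big[e^{\lambda Y_i}\mathbb 1_{\{Y_i>0\}}\big]\le\int_\theta^\infty e^{\lambda(w-\theta)-w}\,dw=be^{-\theta}.$$

By independence, a fixed $U\subseteq V\setminus A$ of size $s$ is entirely active and has $Y(U)>x$ with probability at most $e^{-\lambda x}(be^{-\theta})^s$. Since $e^{-\lambda x}\le e^{1-x}$, the total probability is at most

$$e^{1-x}\sum_{s\ge1}(100m)^{-s}\le\frac{e^{-x}}{36m}.\qquad\square$$

Let $\mathcal E_k$ be the event that a stopping condition of Algorithm 1 holds at time $k$, whether or not one held earlier.

**Theorem 1.** *For either version, any cut estimator, any null $\boldsymbol\nu$ and any set $\mathcal K$ of $n$ times,*

$$\mathbb P_{\boldsymbol\nu}\Big(\bigcup_{k\in\mathcal K}\mathcal E_k\Big)\le\frac1{12}\Big(\alpha+\frac n{m\gamma}\Big). \tag{8}$$

*In particular, $\tau_G\in\mathcal C(\gamma,\alpha)$.*

*Proof.* Let $k$ lie in block $j$ and put $A=A[k]$. For every cluster $K$, the set $K\setminus A$ is a cut of $K$. A cluster that passes the size test has $\kappa_K(Y)>a$, and hence $Y(K\setminus A)>a$. A cluster that passes the novelty test either has $Y(K\setminus A)>b$ or contains a node of $A\setminus Q_{j-2}$. Thus $\mathcal E_k$ implies one of the following.

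1. $Y(K_v\setminus A)>b$ for some $v$.
2. $Y(K_v\setminus A)>a$ for some $v$ with $(j-3)m<\nu_v\le k$.
3. Some $v$ with $\nu_v\le(j-3)m$ is not in $Q_{j-2}$.
4. $k=jm$ and some $v\notin A$ is in $Q_j$.

By Lemma 1 and (5), cases 1, 3 and 4 together have probability at most

$$\frac{Le^{-b}}{36m}+2L\beta^m\le\frac1{12m\gamma}$$

for each $k$. In case 2, each node $v$ qualifies for at most $3m$ values of $k$. The probability that case 2 ever occurs is therefore at most $3mL\,e^{-a}/(36m)=\alpha/12$. This proves (8), and (3) follows. Finally, (8) gives $\mathbb P_{\boldsymbol\nu}(\tau_G\le5\gamma)\le1/2$, which implies (2). □

## 4 Asymptotic Analysis

Fix a pattern $(H,d)$. For a cut $C$ of $H$, let

$$N_C(t)=\sum_{i\in C}(t-d_i)^+,\qquad t\ge0.$$

For integer $t$, this counts the post-change samples that $C$ receives at times $T,\ldots,T+t-1$. Let $t_C(x)$ solve $IN_C(t)=x$, and define

$$D_{\rm new}(x)=\max_{C\supseteq\{i:\,d_i>0\}}t_C(x),\qquad D_{\rm cut}(x)=\max_Ct_C(x), \tag{9}$$

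where both maxima are over cuts of $H$. The optimal delay will be

$$D(\gamma,\alpha)=\max\big\{D_{\rm new}(\log\gamma),\ D_{\rm cut}(\log(1/\alpha))\big\}. \tag{10}$$

The first term is the time needed to reject a harmless set that has long been in place. The second is the time needed to reject harmless events that imitate the pattern as it unfolds.

Every cut meets $\{i:d_i=0\}$. So $N_C$ is convex, vanishes at zero, and has slopes between $1$ and $|H|$. It follows that each $g\in\{t_C,D_{\rm new},D_{\rm cut}\}$ is increasing and satisfies

$$\frac x{|H|I}\le g(x)\le\frac xI,\qquad g(x+y)\le g(x)+\frac yI,\qquad g(\lambda x)\le\lambda g(x) \tag{11}$$

for $x,y\ge0$ and $\lambda\ge1$.

For a static pattern, $D_{\rm new}(x)=D_{\rm cut}(x)=x/(I\kappa(H))$. On a complete graph, both maxima in (9) omit $\eta-1$ nodes with $d_i=0$. Then (10) reduces to the delay in [1, Theorem 4], and $\alpha$ plays no role.

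### 4.1 Example: A Star with $\eta=2$

Let $H$ be a star with four leaves. Let $d_i=0$ at the center and at one leaf, and $d_i=1$ at the other leaves. Then $D_{\rm new}(x)=x/(4I)+O(1)$. The center alone is a cut, so $D_{\rm cut}(x)=x/I$. In a fixed network, Theorem 4 below gives, as $\gamma\to\infty$,

$$J^*_\pi\sim\frac1I\max\Big\{\frac{\log\gamma}4,\ \log\frac1\alpha\Big\}. \tag{12}$$

Four harmless events on the leaves differ from this pattern only at the center. When $\alpha=1$, the detector can risk an error at their onset. When $\alpha=1/\gamma$, it must wait until the center alone provides enough evidence.

### 4.2 Universal Lower Bound on the WADD

In the rest of this section, $\epsilon\in(0,1)$ is arbitrary, and $c$ denotes a constant depending only on $\epsilon,f_0,f_1$.

**Theorem 2.** *For all $G,\eta,\gamma,\alpha$ and every pattern $\pi$,*

$$J^*_\pi\ge(1-\epsilon)D(\gamma,\alpha)-c.$$

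*Proof.* See Appendix B. □

The proof uses one copy of $H$ and no event outside it. The bound therefore also holds when the location is known and the rest of the network is unaffected.

### 4.3 Upper Bound on the WADD

**Theorem 3.** *Let $\boldsymbol\nu$ exhibit $\pi=(H,d)$, and let $C_0=\{i\in H:\nu_i\ge T\}$ in the corresponding copy. Use the pooled version or, if $\pi$ is connected, either version, with an estimator of ratio $r\in[1,\infty]$. Then*

$$\mathbb E_{\boldsymbol\nu}[\tau_G-T\mid\tau_G\ge T]\le(1+\epsilon)\max\Big\{t_{C_0}(b),\ \min\Big\{\frac aI,\ rD_{\rm cut}(a)\Big\}\Big\}+c\log(|H|\Gamma b). \tag{13}$$

*Moreover, $t_{C_0}(b)\le D_{\rm new}(b)$.*

*Proof.* See Appendix C. □

The bound adapts to the history before $T$. For a single event, $C_0$ omits at most $\eta-1$ nodes, so for $\alpha=1$ and fixed $G$ we recover the first-order delay of [1]. If exactly $\eta$ connected nodes are affected, all at once, then $C_0=H$ and the bound is $(\log\gamma)/(\eta I)$ to first order. S-CuSum takes $\eta$ times as long in that case.

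### 4.4 Asymptotic Optimality of G-CuSum

**Theorem 4.** *The following hold for all $G,\eta,\gamma$ and all patterns $\pi$.*

*(a) For $\alpha=1$, pooled G-CuSum with the trivial estimator uses $O(L+|E|)$ operations per step, has WARL at least $\gamma$, and satisfies*

$$J_\pi(\tau_G)\le(1+\epsilon)J^*_\pi+c\log L.$$

*(b) For every $\alpha$, pooled G-CuSum with an estimator of ratio $r<\infty$ satisfies*

$$J_\pi(\tau_G)\le(1+\epsilon)\max\big\{D_{\rm new}(\log\gamma),\ rD_{\rm cut}(\log(1/\alpha))\big\}+cr\log L.$$

*(c) For every $\alpha$,*

$$(1-\epsilon)D(\gamma,\alpha)-c\le J^*_\pi\le(1+\epsilon)D(\gamma,\alpha)+c\log L.$$

*Proof.* Apply (13) with $\Gamma=L$. By (11), for any $\delta\in(0,1)$,

$$\log(|H|\Gamma b)\le3\log L+\log(b/L)\le3\log L+\log(1/\delta)+\delta ID_{\rm new}(b).$$

Also by (11), replacing $b$ by $\log\gamma$ and $a$ by $\log(1/\alpha)$ changes $D_{\rm new}$ and $D_{\rm cut}$ by at most $(\log L)/I$. Taking $\delta$ small and renaming $\epsilon$ proves (b). Part (c) follows from (b) with $r=1$ and Theorems 1 and 2.

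For $\alpha=1$ we have $a/I=(\log L)/I$ and $D(\gamma,1)=D_{\rm new}(\log\gamma)$. The same estimates with $r=\infty$ give $J_\pi(\tau_G)\le(1+\epsilon)D(\gamma,1)+c\log L$. Theorems 1 and 2 now give (a). □

Thus the algorithm in (a) is first-order optimal along every sequence of problems in which $J^*_\pi/\log L\to\infty$. This includes every fixed network as $\gamma\to\infty$. For a static pattern it attains the delay $(\log\gamma)/(I\kappa(H))$ without computing $\kappa(H)$. The minimization over cuts is carried out by the worst-case history in (4), not by the algorithm.

## 5 Large Networks

The term $c\log L$ matters when $L$ is a power of $\gamma$ or larger. We now determine the delay in that regime, using the local version.

### 5.1 A Linear-Time Cut Estimator for Grids

Let $G$ be the grid $\{1,\ldots,n\}^p$. We use the shifting technique of Hochbaum and Maass [23]. For an integer $w\ge1$, define

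$$\Phi_K(y)=(w+\eta)^{-p}\sum_U\kappa_{K\cap U}(y), \tag{14}$$

where $U$ ranges over all cubes in $\mathbb Z^p$ with $w+\eta$ points per side.

A cut of $K$ restricts to a cut of $K\cap U$, and each node lies in $(w+\eta)^p$ cubes. Hence $\Phi_K\le\kappa_K$. Conversely, divide the cubes into $w^p$ families according to their lowest corner modulo $w$. Within each family, every connected set of $\eta$ nodes lies in some cube. The union of the optimal cuts over a family is thus a cut of $K$, so each family contributes at least $\kappa_K(y)$ to the sum.

Therefore (14) has ratio $r=(1+\eta/w)^p$. For fixed $p,\eta,w$, only $O(|K|)$ cubes meet $K$, and each is solved by exhaustive search in constant time. The cost over all clusters is $O(L)$ per step.

### 5.2 Performance Analysis

**Theorem 5.** *Fix $\eta$, $H$ and a bound on the degrees. Consider a sequence of problems in which $G$ contains $M\ge1$ disjoint, mutually non-adjacent induced copies of $H$, and*

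$$\gamma/\log L\to\infty,\qquad\log(L/M)=o(\log(\gamma L)). \tag{15}$$

*Then, uniformly over $\alpha\in[1/\gamma,1]$ and connected patterns $\pi=(H,d)$,*

$$J^*_\pi\sim D(\gamma L,\alpha/L)=\max\big\{D_{\rm new}(\log(\gamma L)),\ D_{\rm cut}(\log(L/\alpha))\big\}.$$

*Local G-CuSum with an estimator of fixed ratio $r<\infty$ has $J_\pi(\tau_G)\le(r+o(1))J^*_\pi$.*

*Proof.* See Appendix D. □

A grid of fixed dimension that contains $H$ contains $\Omega(L)$ separated translates of it, so only the first condition in (15) is needed. By Section 5.1, the optimal delay is then attained within any factor $1+\epsilon$ in linear time, for every $\alpha$.

For the star of Section 4.1 in a square grid, (12) becomes

$$J^*_\pi\sim\frac1I\max\Big\{\frac{\log(\gamma L)}4,\ \log\frac L\alpha\Big\}.$$

When $L>\gamma^{1/3}$, the second term dominates even for $\alpha=1$. A large network offers so many opportunities for harmless imitation that the WARL constraint alone forces the detector to verify the cut.

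## 6 Computational Limits

In this section $f_0$ and $f_1$ are fixed distributions on a finite alphabet, with positive rational probabilities. We take $\log\gamma$ to be an integer and $\alpha=\gamma^{-\rho}$ for a fixed rational $\rho\in[0,1]$.

A *detector* is a randomized algorithm that receives $G,\eta,\log\gamma$ and implements a rule $\tau\in\mathcal C(\gamma,\alpha)$. It is *efficient* if its first $k$ steps take time polynomial in $L$, $\log\gamma$ and $k$. It has *delay ratio* $r$ on a class of patterns if, for some polynomial $q$,

$$J_\pi(\tau)\le rJ^*_\pi+q(L)$$

for all inputs and all $\pi$ in the class. The *price* of the class is the infimum of the delay ratios of efficient detectors. It is at least $1$, because $J_\pi^*\to\infty$ as $\gamma\to\infty$ in a fixed network.

G-CuSum can be implemented in this model. Replace $Y_i$ by an integer in $[(Y_i-2)^+,Y_i]$ computed from the same observations, and raise the two test thresholds by at most $2$ to make them integers. The proof of Theorem 1 is unchanged. In Appendix C it suffices to increase $s$ by a constant, which depends on $r$ when $r<\infty$.

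To *approximate* $\kappa$ within a factor $r$ means to output, in randomized polynomial time, a number that lies in $[\kappa/r,\kappa]$ with probability at least $2/3$.

**Theorem 6.** *Let $\rho>0$ and $r\ge1$, with $\eta$ either fixed or part of the input. Suppose an efficient detector has delay ratio $r$ on connected patterns, or delay ratio $\rho r$ on connected static patterns. Then for every $r'>r$, the quantity $\kappa(F)$ can be approximated within a factor $r'$ on all graphs $F$.*

*Proof.* See Appendix E. □

We use two hardness hypotheses.

- **(VC)** The vertex cover number cannot be approximated within any constant factor below $2$.
- **(DS)** For no constant $\delta>0$ can a randomized polynomial-time algorithm, given a graph and $k$, distinguish graphs with a $k$-clique from graphs in which every $k$ vertices span fewer than $\delta\binom k2$ edges.

By Khot and Regev [24], (VC) follows from the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A recent preprint [25] announces NP-hardness without the conjecture. By Manurangsi's reduction [26, Theorem 1], (DS) holds if 3SAT on $n$ variables has no randomized $O(2^{n^{1-\delta}})$-time algorithm for any $\delta>0$.

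**Theorem 7.**

*(a) If $\rho=0$, the price of all patterns is $1$, even when $\eta$ is part of the input.*

*(b) Assume (VC) and $\rho>0$. For $\eta\in\{2,3\}$, the price of all patterns is exactly $2$, and the price of static patterns is exactly $\max\{1,2\rho\}$. For fixed $\eta\ge4$, these values are lower bounds, and $\eta$ and $\max\{1,\eta\rho\}$ are the respective upper bounds.*

*(c) Assume (DS) and $\rho>0$. When $\eta$ is part of the input, the price is infinite, even for static patterns.*

*Proof.* Part (a) follows from Theorem 4(a).

For (b), minimum-weight cuts have deterministic polynomial-time $2$-approximations for $\eta=2$ [27] and $\eta=3$ [28]. For any fixed $\eta$, cuts are the hitting sets of the connected $\eta$-sets, so [27] gives an $\eta$-approximation. Dividing the weight of the computed cut by the approximation factor gives an estimator satisfying (7). Theorems 2 and 4(b) now give the upper bounds.

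For the lower bounds, attach a path of $\eta-2$ new nodes to each vertex of a graph $F$, obtaining $F'$. A vertex cover of $F$ is a cut of $F'$. Conversely, for each edge $uv$ of $F$, a cut of $F'$ must contain $u$, $v$ or a node on one of their paths, since these $2\eta-2\ge\eta$ nodes are connected. Hence $\kappa(F')$ is the vertex cover number of $F$. Theorem 6 and (VC) give the lower bounds.

For (c), we use a variant of the reduction behind [21, Theorem 1.3]. Let $F$ have $N>k\ge2$ vertices and $e_F\ge\binom k2$ edges. Form $F'$ by making $V(F)$ a clique and adding, for each edge of $F$, $N$ new nodes adjacent only to its two ends. Set

$$\eta-1=N-k+N\Big(e_F-\binom k2\Big).$$

A $k$-clique of $F$ is a cut of $F'$, so if one exists then $\kappa(F')\le k$.

Conversely, suppose $F'$ has a cut of size $s\le rk$. We claim that some set of at most $s$ vertices of $F$ spans at least $\binom k2$ edges. This is clear if $s\ge N$. Otherwise, let the vertices of $F$ in the cut span $e$ edges of $F$. The remaining clique vertices lie in a component with at least $N+N(e_F-e)-s$ nodes. This number is at most $\eta-1$, so $N\big(\binom k2-e\big)\le s-k<N$, which proves the claim.

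A random $k$-subset of the claimed set spans at least $\binom k2/(2r^2)$ edges in expectation. Approximating $\kappa$ within any constant $r$ would thus contradict (DS), and Theorem 6 gives (c). □

For static patterns and $\eta\in\{2,3\}$, the first-order optimal delay is $(\log\gamma)/(I\kappa(H))$ for every $\rho$. Under (VC), efficient detectors can approach it on all graphs if and only if $\rho\le1/2$.

## 7 Discussion

The two false alarm criteria give the same first-order delay in the single-event model of [1], but they differ for several events. Under the WARL constraint, linear time suffices on every graph, up to an additive $O_\epsilon(\log L)$. When $\alpha$ is a negative power of $\gamma$, quick detection requires approximating a minimum cut.

We have not determined the price for fixed $\eta\ge4$, which is tied to the approximability of vertex separators [21]. Theorem 5 concerns events of bounded size, and the exact $\log L$ term for larger events remains open. Our bounds are for Pollak's criterion, and they use the fact that each node changes only once. We have not optimized the constants or tested the algorithm numerically.

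## A A Useful Lemma

Fix a pattern $\pi=(H,d)$ and a cut $C$ of $H$. A null $\boldsymbol\nu$ has a *decoy at time* $T_0$ on an induced copy of $H$ if, on that copy, $\nu_i=\infty$ for $i\in C$ and $(\nu_i-T_0)^+=d_i$ for $i\notin C$. *Completing* the decoy means setting $\nu_i=T_0+d_i$ for $i\in C$. The resulting vector has $T=T_0$ and exhibits $\pi$.

**Lemma 2.** *For $\epsilon\in(0,1/4)$ there is $x_0>0$, depending only on $\epsilon,f_0,f_1$, with the following property. Let $x\ge x_0$ and $t=\lfloor(1-\epsilon)t_C(x)\rfloor$. Let a null $\boldsymbol\nu$ have decoys at time $T_0$ on $M$ disjoint copies of $H$. Suppose $\mathbb P_{\boldsymbol\nu}(\tau\ge T_0)>0$ and*

$$h:=\mathbb P_{\boldsymbol\nu}(\tau<T_0+t\mid\tau\ge T_0)\le\min\big\{\epsilon,\ M(1+x/I)e^{-x}\big\}. \tag{16}$$

*Then completing one of the decoys gives a vector $\boldsymbol\nu'$ with*

$$\mathbb P_{\boldsymbol\nu'}(\tau-T_0\ge t\mid\tau\ge T_0)\ge1-3\epsilon.$$

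*In particular, $J_\pi(\tau)\ge(1-4\epsilon)t_C(x)-1$. For $M=1$, the minimum in (16) equals its second term.*

*Proof.* Condition throughout on $\tau\ge T_0$, an event independent of the observations from time $T_0$ onward. Let $P$ be the law under $\boldsymbol\nu$ up to time $T_0+t-1$, and let $P_j$ be the law when decoy $j$ is completed. The likelihood ratio $\Lambda_j=dP_j/dP$ involves $N_C(t)$ samples, and $IN_C(t)\le(1-\epsilon)x$ by convexity. Under $P$, the $\Lambda_j$ are independent with mean one.

Put $z=e^{(1-\epsilon/2)x}$. By the strong law of large numbers, applied to the maximum of the first $\lfloor(1-\epsilon)x/I\rfloor$ partial sums, we can choose $x_0$ so that $P_j(\Lambda_j>z)\le\epsilon$ for $x\ge x_0$. We also require $(1+x/I)e^{-\epsilon x/2}\le\epsilon^2$ for $x\ge x_0$. This gives the assertion about $M=1$.

Let $\bar\Lambda=M^{-1}\sum_j\Lambda_j\mathbb 1_{\{\Lambda_j\le z\}}$. Under $P$, it has mean at most $1$ and variance at most $z/M$. For $\mathcal E=\{\tau<T_0+t\}$, the Cauchy–Schwarz inequality gives

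$$\frac1M\sum_jP_j(\mathcal E)\le\epsilon+\mathbb E_P[\bar\Lambda\mathbb 1_{\mathcal E}]\le\epsilon+h+\sqrt{hz/M}\le3\epsilon.$$

Some $j$ therefore has $P_j(\mathcal E)\le3\epsilon$, and $J_\pi(\tau)\ge(1-3\epsilon)t$. □

## B Proof of Theorem 2

Let $\tau\in\mathcal C(\gamma,\alpha)$ and $\epsilon<1/4$. We treat each term of (10) by Lemma 2, with $M=1$ and $\nu_i=\infty$ outside one copy of $H$. If the argument $x$ of a term is below $x_0$, that term is at most $x_0/I$ and there is nothing to prove. We use $t\le x/I$ throughout.

*The first term.* Let $x=\log\gamma$, and let $C$ attain $D_{\rm new}(x)$. Set $\nu_i=1$ on $H\setminus C$ and $\nu_i=\infty$ on $C$. Since $d_i=0$ on $H\setminus C$, this null vector has a decoy at every time.

As in [15], some $T_0$ has $\mathbb P_{\boldsymbol\nu}(\tau\ge T_0)>0$ and

$$h\le t/\gamma. \tag{17}$$

This is trivial unless $1\le t<\gamma$. In that range, its failure would give $\mathbb P_{\boldsymbol\nu}(\tau>jt)<(1-t/\gamma)^j$ for all $j\ge1$. Then $\mathbb E_{\boldsymbol\nu}[\tau]\le t\sum_{j\ge0}\mathbb P_{\boldsymbol\nu}(\tau>jt)<\gamma$, contrary to (2). Now (17) implies (16), so $J_\pi(\tau)\ge(1-4\epsilon)D_{\rm new}(x)-1$.

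*The second term.* Let $x=\log(1/\alpha)$, and let $C$ attain $D_{\rm cut}(x)$. Set $\nu_i=1+d_i$ on $H\setminus C$ and $\nu_i=\infty$ on $C$, and take $T_0=1$. By (3) and $1/\gamma\le\alpha$,

$$h\le\max\{\alpha,t/\gamma\}\le\alpha(1+x/I). \tag{18}$$

So (16) holds, and $J_\pi(\tau)\ge(1-4\epsilon)D_{\rm cut}(x)-1$. Renaming $\epsilon$ proves the theorem. □

For later use, let $\boldsymbol\nu^\circ$ equal $1+d_i$ on the copy of $H$ and $\infty$ elsewhere. When $\log(1/\alpha)\ge x_0$, the last step also shows that

$$\mathbb P_{\boldsymbol\nu^\circ}\Big(\tau-1\ge\big\lfloor(1-\epsilon)D_{\rm cut}(\log(1/\alpha))\big\rfloor\Big)\ge1-3\epsilon. \tag{19}$$

## C Proof of Theorem 3

The set $H\setminus C_0$ lies in $A[T-1]$ and is harmless. Thus $C_0$ is a cut containing $\{i:d_i>0\}$, and $t_{C_0}\le D_{\rm new}$. Write $\tau=\tau_G$, and let $t^*$ be the maximum in (13). By (11), $t^*\le b/I$.

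*Step 1: conditioning on no earlier alarm.* Let $w=3m$ and $p(n)=\mathbb P_{\boldsymbol\nu}(\tau>n)$, with $p(n)=1$ for $n\le0$. The event $\mathcal E_k$ depends only on the observations at times in $(k-w,k]$. Before time $T$, the observations have the law of a null vector.

For $n<T$, (8) therefore shows that $\bigcup_{n-w<k\le n}\mathcal E_k$ has probability at most $(1+3/\gamma)/12\le1/4$. This union is independent of $\{\tau>n-2w\}$, so

$$p(n)\ge p(n-w)-\tfrac14p(n-2w).$$

By induction, $p(n)\ge p(n-w)/2$ for all $n<T$. Any $\xi\ge0$ that depends only on observations at times $\ge T-w$ is independent of $\{\tau>T-1-w\}$. Hence

$$\mathbb E_{\boldsymbol\nu}[\xi\mid\tau\ge T]\le\frac{p(T-1-w)}{p(T-1)}\,\mathbb E_{\boldsymbol\nu}[\xi]\le2\,\mathbb E_{\boldsymbol\nu}[\xi]. \tag{20}$$

*Step 2: the backup rule.* Consider the blocks that start at or after $T+m$. Let $\sigma$ count them up to and including the first block $j$ with $Q_j\supseteq\{i\in H:d_i=0\}$. Each block has this property independently, with probability at least $1-L\beta^m\ge1/2$. Thus

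$$\tau-T\le(2+\sigma)m,\qquad\mathbb E_{\boldsymbol\nu}[(2+\sigma)m]\le4m, \tag{21}$$

and $\sigma$ is independent of the observations before $T+m$.

*Step 3: a target time.* Let $\ell=\log(f_1/f_0)$. The function $\psi(\lambda)=\mathbb E_{f_1}[e^{-\lambda\ell}]$ is finite on $[0,1]$ and has right derivative $-I$ at zero. Choose $\lambda\in(0,1)$ with $\psi(\lambda)\le e^{-\lambda I/(1+\epsilon)}$. A sum $Z$ of $n$ post-change log-likelihood ratios then satisfies

$$\mathbb P\Big(Z\le\frac{nI}{1+\epsilon}-y\Big)\le e^{-\lambda y}. \tag{22}$$

Set

$$y=\lambda^{-1}\log(m|H|),\qquad s=(\theta+y)/I,\qquad t=\lceil(1+\epsilon)(t^*+s)\rceil.$$

Then $s\le c\log(|H|\Gamma b)$, and $t\le m/2+2s$ by (5). If $t>m$, then $m<4s$, and (21) bounds the conditional delay by $16s$. We may therefore assume $t\le m$.

Let $k=T+t-1$ lie in block $j$. Then $T>(j-2)m$. Put $B=\{i\in H:d_i\le t^*\}$. For $i\in B$ we have $W_i[k]\ge Z_i[T+d_i,k]$, which is a sum of $t-d_i\ge(1+\epsilon)(t^*-d_i+s)$ post-change terms. The nodes of $C_0$ are unaffected throughout block $j-2$, if that block exists.

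Let $\mathcal B$ be the event that $C_0\cap Q_{j-2}\ne\emptyset$, or that $Z_i[T+d_i,k]\le I(t^*-d_i)+\theta$ for some $i\in B$. By (5) and (22), $\mathbb P_{\boldsymbol\nu}(\mathcal B)\le2/m$. Outside $\mathcal B$,

$$Y_i[k]>I(t^*-d_i)\ge0\quad\text{for all }i\in B. \tag{23}$$

*Step 4: the main rule applies outside $\mathcal B$.* By (23), all nodes of $B$ are active. They lie in one cluster $K$, because either the version is pooled or $B$ is connected. The novelty test passes, since $B\cap C_0\neq\emptyset$ and

$$Y(K\setminus Q_{j-2})\ge Y(B\cap C_0)>IN_{C_0}(t^*)\ge b.$$

If $t^*\ge a/I$, then $Y_i>a$ on the significant set $\{i\in H:d_i=0\}$, and the size test passes.

Otherwise $t^*\ge rD_{\rm cut}(a)\ge D_{\rm cut}(ra)$. Any cut $C$ of $K$ meets $B$, and $C'=(C\cap B)\cup(H\setminus B)$ is a cut of $H$. By (23), $Y(C)>IN_{C'}(t^*)\ge ra$. Hence $\Phi_K(Y)\ge\kappa_K(Y)/r>a$, and the size test passes again.

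*Step 5: conclusion.* We have shown that $\tau-T\le t+\mathbb 1_{\mathcal B}(2+\sigma)m$. The event $\mathcal B$ depends only on times in $(k-w,k]$, where $T\le k<T+m$, so it is independent of $\sigma$. By (20) and (21),

$$\mathbb E_{\boldsymbol\nu}[\tau-T\mid\tau\ge T]\le t+2\cdot\frac2m\cdot4m\le(1+\epsilon)t^*+2s+17.$$

This proves (13). □

## D Proof of Theorem 5

By (15), $b\to\infty$ and $\gamma/b\to\infty$. By (11), $D_{\rm new}(b)\ge b/(|H|I)$. Errors of size $o(b)$ are therefore negligible, whether they occur in the delay or in the arguments of $D_{\rm new}$ and $D_{\rm cut}$. The upper bounds follow from Theorems 1 and 3, since $|H|$ and $\Gamma$ are bounded.

For the lower bound, fix $\epsilon\in(0,1/4)$ and $\tau\in\mathcal C(\gamma,\alpha)$. We may assume $J_\pi(\tau)\le b/I$, as otherwise we are done by (11). The $M$ copies are mutually non-adjacent. So a vector with decoys on any of them, and no other affected node, is null.

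*The term $D_{\rm new}(b)$.* Let $x=\log(\gamma M)=b-o(b)$, and let $C$ attain $D_{\rm new}(x)$. Set $\nu_i=1$ on $H\setminus C$ in all $M$ copies. By (17), some $T_0$ has

$$h\le\frac x{I\gamma}=M\,\frac xI\,e^{-x},$$

which tends to zero. Lemma 2 gives $J_\pi(\tau)\ge(1-4\epsilon)D_{\rm new}(b)-o(b)$.

*The term $D_{\rm cut}(a)$ when $\alpha\le\epsilon$.* Let $x=\log(M/\alpha)=a-o(b)$. If $x<x_0$, the term is $o(b)$. Otherwise let $C$ attain $D_{\rm cut}(x)$, and place decoys at time $1$ on all copies. Both bounds in (16) eventually follow from (18). Hence

$$J_\pi(\tau)\ge(1-4\epsilon)D_{\rm cut}(a)-o(b). \tag{24}$$

*The term $D_{\rm cut}(a)$ when $\alpha>\epsilon$.* Here we present the decoys in successive waves and use the WARL constraint. Put

$$n=\lceil2b/I\rceil,\qquad p_0=\tfrac14e^{-2|H|nI}.$$

Let $R$ be the least positive integer with $(1-\epsilon)^Rn/p_0\le1$, so that $R=O(b)$. Let $M'=\lfloor(M-1)/R\rfloor$. If $M'<e^{x_0}$, then $a=o(b)$ and (24) is trivial. Otherwise let $x=\log M'=a-o(b)$, let $C$ attain $D_{\rm cut}(x)$, and define $t$ as in Lemma 2. Again (24) is trivial if $t=0$.

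Form $R$ groups of $M'$ copies and leave one further copy unaffected. Let $\boldsymbol\nu$ have decoys at time $T_g=1+(g-1)t$ on group $g$, for $g=1,\ldots,R$. If for some $g$ we have $\mathbb P_{\boldsymbol\nu}(\tau\ge T_g)>0$ and $h\le\epsilon$ at $T_0=T_g$, then Lemma 2 applies, because $M'e^{-x}=1$. This gives (24).

Suppose there is no such $g$. Then

$$\mathbb P_{\boldsymbol\nu}(\tau>gt)\le(1-\epsilon)^g,\qquad 0\le g\le R. \tag{25}$$

Take any $T_0$ with $\mathbb P_{\boldsymbol\nu}(\tau\ge T_0)>0$. Obtain $\boldsymbol\nu'$ by setting $\nu_i=T_0+d_i$ on the spare copy, so that $\boldsymbol\nu'$ exhibits $\pi$ with $T=T_0$. Let $p$ and $p'$ be the probabilities of $\tau<T_0+n$ given $\tau\ge T_0$, under $\boldsymbol\nu$ and $\boldsymbol\nu'$ respectively. Markov's inequality and $J_\pi(\tau)\le b/I$ give $p'\ge1/2$. The data processing inequality for KL divergence gives

$$p'\log(1/p)-\log2\le|H|nI.$$

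Hence $p\ge p_0$ for every such $T_0$. Together with (25), this yields

$$\mathbb E_{\boldsymbol\nu}[\tau]\le\frac t\epsilon+(1-\epsilon)^R\frac n{p_0}\le\frac b{\epsilon I}+1.$$

The right side is eventually below $\gamma$, contradicting (2). Thus (24) holds in every case. All estimates are uniform in $d$ and $\alpha$, and letting $\epsilon\to0$ completes the proof. □

## E Proof of Theorem 6

Breadth-first search decides whether $\kappa(F)=0$, so assume $\kappa(F)\ge1$. Fix a small $\delta>0$. Take $n=\lceil1/\delta\rceil$ disjoint copies of $F$, add a hub adjacent to all their nodes, and put $k=n\kappa(F)$. Give all these nodes $d_i=0$.

In the static case, this completes the construction. In the other case, also attach $N=\lceil n|F|/\rho\rceil\ge k/\rho$ leaves to the hub, with $d_i=1$. In both cases, let $G=H$ be the resulting graph. The pattern $\pi=(H,d)$ is connected.

Every cut of $H$ contains at least $k$ nodes with $d_i=0$. The hub together with a minimum cut of each copy is a cut of size $k+1$. Therefore

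$$\frac x{I(k+1)}\le D_{\rm cut}(x)\le\frac x{Ik}. \tag{26}$$

Put $u=\rho\log\gamma/(Ik)$. In the static case, $D(\gamma,\alpha)\le u/\rho$. In the other case, every cut that enters $D_{\rm new}$ contains the $N$ leaves. So $D_{\rm new}(\log\gamma)\le1+(\log\gamma)/(IN)\le1+u$, and $D(\gamma,\alpha)\le1+u$. In both cases, the assumed delay ratio and Theorem 4(c) give a polynomial $q_1$ such that

$$J_\pi(\tau)\le(1+\delta)ru+q_1(L). \tag{27}$$

Since $k\le L$, we can choose $\log\gamma$ polynomial in $L$, without knowing $k$, so that $\delta u\ge\max\{1,q_1(L)\}$ and $\rho\log\gamma\ge x_0$. Here $x_0$ is the constant of Lemma 2 for $\epsilon=\delta$. Choose an integer $n_0\ge(\log\gamma)/I$ with $n_0=O(\log\gamma)$, and let

$$\mu=\mathbb E_{\boldsymbol\nu^\circ}[\min\{\tau-1,n_0\}].$$

Under $\boldsymbol\nu^\circ$ we have $T=1$, so $\mu\le J_\pi(\tau)$. Since $k\ge1/\delta$, (26) gives $(1-\delta)u\le D_{\rm cut}(\rho\log\gamma)\le n_0$. Combining (19) and (27),

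$$(1-6\delta)u\le\mu\le(1+2\delta)ru.$$

Simulate the detector under $\boldsymbol\nu^\circ$ for $n_0$ steps, and repeat this independently $O(n_0^2)$ times. This takes polynomial time. By Chebyshev's inequality, the sample mean is within $1\le\delta u$ of $\mu$ with probability at least $3/4$. It thus determines $u$, and hence $\kappa(F)=\rho\log\gamma/(Inu)$, within a factor $r(1+O(\delta))$. Taking $\delta$ small proves the theorem. □
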